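\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\begin{document}
\title{Learning Evolutionarily Stable Spectrum Access\\ with Many Heterogeneous Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huang proposed a learning mechanism for distributed spectrum access and analyzed its mean dynamics for many identical users. In this paper, we analyze the random process itself, for $N$ users whose mean rates may differ on the same channel. We assume a fixed number of channels, mean rates and idle probabilities bounded away from zero, bounded second moments, a backoff window at least proportional to $N$, and initial scores in a fixed positive range. With probability $1-\delta$, in every period $T$ after a polynomial initial phase, the expected user distribution and the throughput of every user are within relative error $O(\log(N/\delta)/\log T+1/N)$ of the evolutionary equilibrium. A worst-case lower bound $\Omega(1/\log T+1/N)$ shows that both terms are needed. Suppose further that the users' mean rates are drawn independently from bounded densities and that fading has finite fourth moments. Then, for all but a fraction of the networks that vanishes as $N\to\infty$, the mechanism converges almost surely to a strict Nash equilibrium.
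\end{abstract}

\section{Introduction}
In a cognitive radio network, secondary users transmit on licensed channels while the primary users are silent. The secondary users have no coordinator, and often know neither the channel statistics nor each other's choices. A basic question is whether they can reach a stable division of the spectrum from their own throughput measurements.

Chen and Huang in \cite{CH} proposed a simple learning mechanism for this purpose. Their convergence theorem \cite[Theorem 6]{CH} states that, as a memory weight tends to one, the \emph{mean dynamics} of the mechanism lead to an evolutionary equilibrium at which all channels give the same throughput. It concerns \emph{identical} users, relies on a many-users approximation, and gives no rate of convergence. They left open the case of \emph{heterogeneous} users, who have different mean rates on the same channel.

Other work on spectrum access uses different mechanisms. Tekin and Liu in \cite{TL} studied Exp3 through its replicator equation. Chen and Huang in \cite{CHim} let users imitate their neighbors. In \cite{CHsp} they allowed user-specific rates, with logarithmic utilities that make the game a weighted potential game.

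A second body of work concerns learning in potential games. The mechanism of \cite{CH} is the reinforcement rule of Erev and Roth \cite{ER}. Its long-run behavior was studied by Beggs \cite{Be}, by Hopkins and Posch \cite{HP} for two-player rescaled partnership games, and by Duffy and Hopkins \cite{DH} for market entry games. Exponential weights were analyzed in \cite{KPT,CHM}. Specially designed algorithms achieve polynomial rates in congestion games, for the best iterate in \cite{Cui}, and for the last iterate in symmetric games with observed loads in \cite{MKF}. The potential-game results do not cover heterogeneous users. Their game has the finite improvement property \cite{Mi}, but it is in general not a weighted potential game, so the usual Lyapunov function for mixed strategies is unavailable.

The closest analogue with heterogeneous agents is proportional response in linear Fisher markets \cite{Zh}. Birnbaum \emph{et al.} in \cite{BDX} obtained convergence rates for it, and Yang \emph{et al.} in \cite{Ya} considered random valuations. There, all buyers face the same prices. Here, each user randomizes over indivisible choices and sees a slightly different congestion level. This discrepancy is of order $1/N$ and never decays, so its effect must be controlled over an infinite horizon.

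In this paper, we treat the random learning process of \cite{CH} with heterogeneous users. Our results need positive initial scores and Assumption \ref{A} below, which bounds the rates and the ratio of $N$ to the backoff window. The contributions are as follows:
\begin{itemize}
\item \emph{Finite-time guarantee for every user}: with probability $1-\delta$, the error is $O(\log(N/\delta)/\log T+1/N)$ in every period $T$ after a polynomial initial phase, for initial scores in a fixed range. No limit in the memory weight or the period length is taken.
\item \emph{Tightness}: the worst-case error is $\Omega(1/\log T+1/N)$. Thus the long-run accuracy $1/N$ is optimal, and the transient term is optimal up to the factor $\log(N/\delta)$.
\item \emph{Exact convergence in typical large networks}: let the mean rates be drawn independently across users from bounded densities, and let fading have finite fourth moments. With probability tending to one as $N\to\infty$, the network is one in which learning converges almost surely to a strict Nash equilibrium.
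\end{itemize}

Section \ref{sec:model} describes the model and Section \ref{sec:eq} its equilibrium. Section \ref{sec:learn} states the results on learning, and Section \ref{sec:con} concludes. The main proofs are in the Appendix.

\section{System Model}\label{sec:model}
There are $M\ge2$ channels, forming the set $\mathcal M$, and $N$ users. Time is slotted. The following random quantities are mutually independent and i.i.d. over slots.
\begin{itemize}
\item \emph{Channel State}: channel $m$ is idle with probability $\theta_m\in(0,1)$.
\item \emph{User-Specific Rate}: if user $n$ wins the idle channel $m$, it obtains a rate $b_{nm}\ge0$ with mean $B_{nm}$. We write $w_{nm}=\theta_mB_{nm}$. In \cite{CH}, $B_{nm}$ does not depend on $n$.
\item \emph{Channel Contention}: each user draws a uniform backoff value in $\{1,\dots,\lm\}$, where $\lm\ge2$. It wins its channel if its value is strictly the smallest there.
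\end{itemize}
One of $k$ contending users thus wins with probability $g(k)$, where $g(1)=1$ and $g(k)=\hat g(k)$ for $k\ge2$, with
\[
\hat g(y)=\frac1{\lm}\sum_{j=1}^{\lm-1}\Big(\frac j{\lm}\Big)^{y-1},\qquad y\ge0 .
\]
We also allow the collision-free case $\lm=\infty$, where $\hat g(y)=1/y$. In the \emph{$N$-user game}, the payoff of user $n$ on a channel $m$ with $k$ users is $w_{nm}g(k)$.

\begin{asm}\label{A}
For a constant $\kappa\ge1$ and all $n,m$,
\[
\kappa^{-1}\le w_{nm}\le\kappa,\qquad \E[b_{nm}^2]\le\kappa B_{nm},\qquad N\le\kappa\lm .
\]
\end{asm}
Every network with positive mean rates and finite variances satisfies this for some $\kappa$. The role of $\kappa$ is to make our bounds uniform in $N$. The last condition excludes the regime $N/\lm\to\infty$, in which collisions drive the total equilibrium throughput to zero.

A profile $f=(f_{nm})$ gives the probability that user $n$ selects channel $m$. Its \emph{population state} is $x_m=\frac1N\sum_nf_{nm}$. Let $K_{nm}$ be the number of users other than $n$ on channel $m$ under independent selections. We write
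\[
G_{nm}=\E[g(1+K_{nm})],\qquad Q_{nm}=w_{nm}G_{nm},\qquad \bar Q_n=\sum_mf_{nm}Q_{nm}.
\]
Thus $Q_{nm}$ is the expected throughput of user $n$ on channel $m$, and $\bar Q_n$ is its overall expected throughput.

\section{Evolutionary Equilibrium with Heterogeneous Users}\label{sec:eq}
The population payoff of \cite{CH} becomes $U_{nm}(x)=w_{nm}\hat g(Nx_m)$. Heterogeneous users cannot in general all be indifferent among all channels, so the equilibrium takes the following form.

\begin{defn}
A profile $f^*$ with population state $x^*$ is an \textbf{evolutionary equilibrium} if $f^*_{nm}>0$ implies $U_{nm}(x^*)=u_n^*$, where $u^*_n=\max_{m'}U_{nm'}(x^*)$. The \textbf{deficit} of channel $m$ for user $n$ is $d_{nm}=1-U_{nm}(x^*)/u_n^*$.
\end{defn}

The next lemma is the standard potential argument \cite{Sa}, applied to logarithmic payoffs.

\begin{lem}\label{L:eq}
An evolutionary equilibrium exists, and $x^*$ and $u^*$ are unique. For every profile $f$ with $x\ne x^*$,
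\begin{equation}\label{ess}
\frac1N\sum_{n,m}(f^*_{nm}-f_{nm})\log U_{nm}(x)\ \ge\ \sum_m(x_m^*-x_m)\log\frac{\hat g(Nx_m)}{\hat g(Nx_m^*)}\ >0 .
\end{equation}
\end{lem}
\begin{proof}
The equilibrium conditions are the optimality conditions for maximizing the concave function
\[
\Psi(f)=\frac1N\sum_{n,m}f_{nm}\log w_{nm}+\sum_m\int_0^{x_m}\log\hat g(Nz)\,dz .
\]
The second sum is strictly concave in $x$, which gives uniqueness. For (\ref{ess}), write $U_{nm}(x)=u_n^*(1-d_{nm})\hat g(Nx_m)/\hat g(Nx_m^*)$. The deficits are nonnegative and vanish on the support of $f^*$, and $\hat g$ is strictly decreasing.
\end{proof}

Inequality (\ref{ess}) expresses global evolutionary stability in logarithmic payoff. For identical users, $x^*$ is the equilibrium of \cite{CH}. For $\lm=\infty$, $\Psi$ is Shmyrev's function \cite{Sh}, and $u^*$ is the proportionally fair allocation of Eisenberg and Gale \cite{EG}. Indeed, a scheduler that gives user $n$ a share $y_{nm}$ of channel $m$ yields throughputs $u_n$ with $\sum_nu_n/u_n^*\le\sum_{n,m}y_{nm}Nx_m^*\le N$, and the shares $f^*_{nm}/(Nx_m^*)$ yield $u^*$.

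\section{Distributed Learning with Heterogeneous Users}\label{sec:learn}
\subsection{Learning Mechanism}
Time is grouped into periods $T=1,2,\dots$ of $t_{\max}\ge1$ slots. User $n$ keeps a score $A_{nm}(T)$ for each channel. In period $T$ it independently selects a channel $a_n(T)$ with probabilities
\[
f_{nm}(T)=\frac{A_{nm}(T)}{S_n(T)},\qquad S_n(T)=\sum_mA_{nm}(T).
\]
It then measures its average throughput $R_n(T)$ over the period and sets
\[
A_{nm}(T+1)=A_{nm}(T)+R_n(T)I_{\{a_n(T)=m\}} .
\]
This is the learning stage of \cite[Algorithm 2]{CH}, in the form derived in the proof of Theorem 5 there. We have divided the scores by $1-\gamma$, after which the memory weight $\gamma$ plays no role. A channel with score zero is never selected. We therefore take the initial scores as given positive numbers, for instance the initial estimates of \cite{CH} plus a constant.

\subsection{Convergence Rate}
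We measure the error in the population state, in the payoff of each channel, and in each user's expected and realized throughput:
\[
\err(T)=\max_{n,m}\Big\{|x_m(T)-x_m^*|,\ \Big|\frac{Q_{nm}(T)}{U_{nm}(x^*)}-1\Big|,\ \Big|\frac{\bar Q_n(T)}{u_n^*}-1\Big|,\ \Big|\frac{\sum_{t\le T}R_n(t)}{Tu_n^*}-1\Big|\Big\}.
\]

\begin{thm}\label{T:main}
Under Assumption \ref{A}, there are constants $c,C>0$, depending only on $M$ and $\kappa$, with the following property. Let the initial scores lie in $[a_0,1/a_0]$, where $0<a_0\le1$. Let $\delta\in(0,1)$ and $D=a_0^{-2}\log(3N/\delta)$. With probability at least $1-\delta$, for all $T\ge e^{CD}$,
\begin{align}
\err(T)&\le C\Big(\frac D{\log T}+\frac1N\Big),\label{main1}\\
f_{nm}(T)&\le e^{CD}\,T^{\,C/N-c\,d_{nm}}\qquad\text{for all }n,m.\label{main2}
\end{align}
\end{thm}

The proof is in Section \ref{P:main}. The potential $\Psi$ by itself gives an error of order $N^{-1/2}$, and only on average over time. We reach order $1/N$ in every period by studying the flow of users across cuts of the channel set, first for the accumulated load errors and then for the current ones.

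Letting $\delta\to0$ gives the following corollary. Its last statement also uses the strong law for bounded martingale differences.

\begin{cor}\label{C}
Under Assumption \ref{A}, there is $C_1=C_1(M,\kappa)$ such that the following hold almost surely, from any positive initial scores. We have $\limsup_T\err(T)\le C_1/N$, and $f_{nm}(T)\to0$ whenever $d_{nm}>C_1/N$. Every limit point of the time-averaged fraction of users actually on channel $m$ is within $C_1/N$ of $x_m^*$.
\end{cor}

\subsection{Tightness of the Rate}
Let $\epsilon(T)=\max_n(1-\bar Q_n(T)/u_n^*)$ be the largest relative shortfall in throughput. Clearly $\epsilon(T)\le\err(T)$.

\begin{thm}\label{T:low}
There is an absolute constant $c>0$ such that the following hold for every odd $N\ge9$, with $M=2$, $\kappa=48$, $a_0=10^{-4}$, $t_{\max}=1$ and $\lm=\infty$.
\begin{enumerate}
\item In some network, every profile has shortfall at least $c/N$.
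\item For every $T\ge8$, there is a network in which $\epsilon(T)\ge c/\log T$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{P:low}. The first part applies to every way of selecting channels independently. The second shows that the slow dependence on $T$ in (\ref{main1}) belongs to the mechanism.

\subsection{Exact Convergence in Typical Networks}
A strict Nash equilibrium is a pure profile from which every unilateral deviation loses throughput. This is the criterion for evolutionary stability that \cite{CH} uses for finitely many users.

\begin{thm}\label{T:exact}
Fix $M$ and $\kappa$. Let the vectors $(w_{n1},\dots,w_{nM})$, $1\le n\le N$, be drawn independently, each from a density on $[\kappa^{-1},\kappa]^M$ bounded by $\kappa$. Suppose that the resulting network satisfies Assumption \ref{A} and $\E[b_{nm}^4]<\infty$. With probability $1-o(1)$ over the draw, the network has the following property: from any positive initial scores, $f(T)$ converges almost surely to a strict Nash equilibrium of the $N$-user game. The term $o(1)$ tends to zero as $N\to\infty$, uniformly for given $M$ and $\kappa$.
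\end{thm}

The proof is in Section \ref{P:exact}. It depends on the exact order $1/N$ in Corollary \ref{C}, which leaves only a bounded expected number of users undecided.

\section{Conclusion}\label{sec:con}
Under Assumption \ref{A}, the learning mechanism of Chen and Huang brings heterogeneous users to the evolutionary equilibrium with the optimal long-run accuracy $O(1/N)$. In typical large networks it converges exactly, to a strict Nash equilibrium. We have not shown exact convergence for every rate matrix, and a factor $\log(N/\delta)$ separates our two bounds on the transient term. Backoff windows much smaller than $N$, and spatial reuse, are also left open.

\section{Appendix}
Below, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $M$ and $\kappa$. They may change from line to line. For $z\in\mathbb R^M$ we write $\|z\|=\max_m|z_m|$ and $z(\cS)=\sum_{m\in\cS}z_m$.

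\subsection{Three Lemmas}
\begin{lem}\label{L:g}
Under Assumption \ref{A}:
\begin{enumerate}
\item[(a)] $\hat g(y)\asymp y^{-1}$, $-\hat g'(y)\asymp y^{-2}$ and $\hat g''(y)=O(y^{-3})$ for $1\le y\le N+1$.
\item[(b)] $G_{nm}\asymp1/(1+Nx_m)$. If $x_m\ge c$, then $G_{nm}=\hat g(Nx_m)+O(N^{-2})$.
\item[(c)] $U_{nm}(x^*)\asymp u_n^*\asymp1/N$, and $x_m^*\ge c$ for large $N$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Write $\hat g(y)=\int z^{y-1}d\nu(z)$, where $\nu$ has mass $1/\lm$ at each $j/\lm$ with $1\le j<\lm$. If $\lm=\infty$, let $\nu$ be Lebesgue measure on $(0,1)$. Comparing the sum with an integral gives $\hat g(y)\le1/y$ for all $y>0$. It also gives $\hat g(y)\ge(1-1/\lm)^y/y\ge4^{-2\kappa}/y$ for $1\le y\le N+1$. Since $|\log z|^iz^{y/2}\le Cy^{-i}$, we have $|\hat g^{(i)}(y)|\le Cy^{-i}\hat g(y/2)$ for $i=1,2$. Finally, $\nu\{|\log z|<r\}\le r$. Taking $r=4^{-2\kappa}/(2y)$ gives $-\hat g'(y)\ge r(\hat g(y)-r)\ge r^2$.

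(b) The lower bound follows from $g\ge\hat g$ and Jensen's inequality. The upper bound follows from $g(k)\le1/k$ and the following inequality for a sum $K$ of independent Bernoulli variables:
\begin{equation}\label{inv}
\E\frac1{1+K}=\int_0^1\E z^K\,dz\le\int_0^1e^{-(1-z)\E K}dz\le\min\Big\{1,\frac1{\E K}\Big\}.
\end{equation}
Now let $x_m\ge c$. The variable $K=K_{nm}$ has mean $Nx_m+O(1)$ and variance at most $N$. By Chernoff's bound, $K\ge\E K/2$ except with exponentially small probability. A second-order expansion of $\hat g$ about $1+\E K$, using (a), proves the claim.

(c) Some channel has $x^*_m\ge1/M$, and a user with positive weight on it has $u_n^*\le\kappa M/N$. Hence every channel satisfies $c/(1+Nx_m^*)\le\hat g(Nx_m^*)\le\kappa^2M/N$. Both claims follow.
\end{proof}

The next lemma controls a score even when its channel is rarely selected. It is a quantitative form of the martingale arguments used for urns, as in \cite{Be}.

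\begin{lem}\label{L:log}
Under the hypotheses of Theorem \ref{T:main}, fix $n,m$ and $\delta'\in(0,1)$, and let $\alpha=a_0^2/(a_0+\kappa)^2$. With probability at least $1-2\delta'$, for all $T$,
\[
\Big|\log\frac{A_{nm}(T)}{A_{nm}(1)}-\sum_{t<T}\frac{Q_{nm}(t)}{S_n(t)}\Big|\le\frac1\alpha\log\frac2{\delta'} .
\]
\end{lem}
\begin{proof}
Condition on the past. Let $A=A_{nm}(t)$ and $\mu_t=Q_{nm}(t)/S_n(t)$, and write the next score as $A'=A(1+X)$. Then $X\ge0$ and $\E X=\mu_t$. Jensen's inequality over the slots and Assumption \ref{A} give $\E X^2\le\kappa\mu_t/A$. By Taylor's theorem and the Cauchy--Schwarz inequality,
\begin{align*}
\E(1+X)^{-\alpha}&\le1-\alpha\mu_t+\alpha\kappa\mu_t/A,\\
\E(1+X)^{-1-\alpha}&\le1-\E\frac X{1+X}\le1-\frac{\mu_t^2}{\E[X+X^2]}\le1-\frac{a_0\mu_t}{a_0+\kappa}.
\end{align*}
For $\varphi(A)=A^{-\alpha}(1+a_0/A)$, the choice of $\alpha$ therefore gives $\E\varphi(A')\le(1-\alpha\mu_t)\varphi(A)$. Hence
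\[
A_{nm}(T)e^{-\sum_{t<T}\mu_t}\qquad\text{and}\qquad\varphi(A_{nm}(T))e^{\alpha\sum_{t<T}\mu_t}
\]
are positive supermartingales. Each ever exceeds $1/\delta'$ times its initial value with probability at most $\delta'$. The claim follows because $A^{-\alpha}\le\varphi(A)\le2A^{-\alpha}$ for $A\ge a_0$.
\end{proof}

The last lemma provides a measure of imbalance whose nearly extremal cuts have a gap. Let $\pi$ be a positive probability vector on $\mathcal M$, let $\vartheta=\min_m\pi_m^2$, and let $\psi(y)=y(1-y)$. For $z$ with $z(\mathcal M)=0$ and $\varnothing\ne\cS\subsetneq\mathcal M$, define
\[
\phi_\cS(z)=\frac{z(\cS)}{\psi(\pi(\cS))},\qquad\rho(z)=\max_\cS\phi_\cS(z).
\]
Taking $\cS=\{m:z_m>0\}$ shows that $\rho(z)\asymp\|z\|$ when $\pi_m\asymp1$.

\begin{lem}\label{L:cut}
If $\phi_\cS(z)\ge(1-\vartheta)^2\rho(z)$, then $z_m/\pi_m-z_{m'}/\pi_{m'}\ge\sqrt\vartheta\,\rho(z)$ for all $m\in\cS$ and $m'\notin\cS$.
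\end{lem}
\begin{proof}
Put $y=\pi(\cS)$ and $\rho=\rho(z)$. Since $\psi\le1/4$, we have $z(\cS)\ge\rho(\psi(y)-\vartheta/2)$. Every subset $\cS'$, including $\varnothing$ and $\mathcal M$, satisfies $z(\cS')\le\rho\psi(\pi(\cS'))$. Taking $\cS'=\cS\setminus\{m\}$ and $\cS'=\cS\cup\{m'\}$ gives
\[
z_m\ge\rho[\pi_m(1-2y+\pi_m)-\vartheta/2],\qquad z_{m'}\le\rho[\pi_{m'}(1-2y-\pi_{m'})+\vartheta/2].
\]
Divide by $\pi_m$ and $\pi_{m'}$, respectively, and subtract.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}\label{P:main}
\emph{Step 1: Reduction to a deterministic path.}
Extend all processes to real $t\ge1$ by their values at $\lfloor t\rfloor$, and define
\[
\tilde A_{nm}(t)=A_{nm}(1)+\int_1^tf_{nm}Q_{nm},\qquad\tilde S_n=\sum_m\tilde A_{nm}.
\]
Let $T_0=\lceil e^{K_0D}\rceil$ for a large constant $K_0$, so that $T_0\ge\max\{N^{12},NM/a_0\}$. With probability at least $1-\delta$, for all $n,m$,
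\begin{align}
\log A_{nm}(t)&=\int_1^t\frac{Q_{nm}}{S_n}+O(D)&&(t\ge1),\label{E1}\\
|A_{nm}(t)-\tilde A_{nm}(t)|&\le t^{3/4}&&(t\ge T_0).\label{E2}
\end{align}
Here (\ref{E1}) follows from Lemma \ref{L:log} with $\delta'=\delta/(4NM)$. At integer times, $A_{nm}-\tilde A_{nm}$ is a martingale whose increments have variance at most $\kappa^2$. Kolmogorov's inequality on dyadic intervals shows that (\ref{E2}) fails with probability at most $CNT_0^{-1/2}\le\delta/2$.

We fix a path satisfying (\ref{E1}) and (\ref{E2}). For bounded $N$, the theorem follows from Lemma \ref{L:g} and (\ref{E2}) by enlarging $C$. We thus assume that $N$ exceeds a large constant.

Introduce the normalized quantities
\[
p_{nm}=\frac{\tilde A_{nm}}{\tilde S_n},\quad\tilde x_m=\frac1N\sum_np_{nm},\quad v_n=\frac{\tilde S_n}{tu_n^*},\quad q_{nm}=\frac{Q_{nm}}{u_n^*},\quad\bar q_n=\frac{\bar Q_n}{u_n^*},
\]
and put $\zeta=N^2t^{-1/4}$. On $[T_0,\infty)$ we have $\zeta\le1/N$ and $\int\zeta\,dt/t\le4/N$. By Lemma \ref{L:g}, $c\le q_{nm}\le CN$ at all times. Hence $v_n\ge c$ for $t\ge T_0$, and by (\ref{E2}) both $p_{nm}-f_{nm}$ and $\tilde S_n/S_n-1$ are $O(\zeta/N)$. Let a dot denote $t\,d/dt$. For almost every $t\ge T_0$,
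\begin{equation}\label{ode}
\dot p_{nm}=\frac{f_{nm}(q_{nm}-\bar q_n)}{v_n}+O(\zeta),\qquad\dot v_n=\bar q_n-v_n .
\end{equation}
Consequently, for every set $\cS$ of channels,
\begin{equation}\label{flow}
\dot{\tilde x}(\cS)=\frac1N\sum_n\frac1{v_n}\sum_{m\in\cS,\,m'\notin\cS}f_{nm}f_{nm'}(q_{nm}-q_{nm'})+O(\zeta).
\end{equation}

\emph{Step 2: Every channel keeps a constant share of the users.}
Lemma \ref{L:g}(b) gives $\sum_n\bar Q_n\le C$. For $t\ge T_0$ we therefore have $\sum_nS_n\le Ct$, and so $\frac1N\sum_n1/S_n\ge cN/t$. Averaging (\ref{E1}) over the users at time $T_0^2$ gives
\[
\int_{T_0}^{T_0^2}\sum_m\frac N{1+Nx_m}\frac{dt}t\le CD .
\]
Since $\log T_0\ge D$, there is a time $t_0\in[T_0,T_0^2]$ at which all $\tilde x_m$ are at least a constant $c_1>0$.

Let $\ell_j=c_1K^{j-M}$, where $K\ge4$ is a large constant. We claim that $\tilde x(\cS)>\ell_{|\cS|}$ after $t_0$ for every nonempty proper $\cS$. Otherwise, consider the first failure, by a set $\cS$ of size $j$, and the interval since $\tilde x(\cS)$ last equalled $2\ell_j$. On this interval,
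\[
\tilde x_m\le2\ell_j\quad(m\in\cS),\qquad\tilde x_{m'}\ge\ell_{j+1}-2\ell_j=(K-2)\ell_j\quad(m'\notin\cS).
\]
For $K$ and then $N$ large, Lemma \ref{L:g}(b) gives $q_{nm}\ge q_{nm'}$ for all users. By (\ref{flow}), $\tilde x(\cS)$ falls by at most $C/N<\ell_j$ on the interval, a contradiction.

Thus $x_m,\tilde x_m\ge c$ and $q_{nm}\asymp1$ for $t\ge T_0^2$. For $t\ge T_1:=T_0^3$ we get $\tilde S_n\le CT_0^2+Ct/N\le Ct/N$, so $v_n\asymp1$.

From now on we use the time $s=\log(t/T_1)\ge0$, so that a dot means $d/ds$. Put
\[
e=x-x^*,\qquad h_m(y)=\hat g(Ny)/\hat g(Nx_m^*),\qquad\beta_m=-h_m'(x_m^*).
\]
By Lemma \ref{L:g}, on $[c,1]$ we have $h_m\asymp1$, $-h_m'\asymp1$ and $h_m''=O(1)$. Also $1-d_{nm}\ge c$. Lemma \ref{L:g}(b), equation (\ref{E1}) and the bound $\log T_1=O(D)$ give
\begin{align}
q_{nm}&=(1-d_{nm})h_m(x_m)+O(1/N),\label{q}\\
\log A_{nm}(s)&=\int_0^s\frac{q_{nm}}{v_n}+O(D),\qquad\log A_{nm}(s)\le s+CD.\label{logA}
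\end{align}
Equation (\ref{q}) also holds with $\tilde x_m$ in place of $x_m$. Fix a horizon $s_1>0$, and put
\[
L=D+s_1/N,\qquad\eta=L/s_1=D/s_1+1/N .
\]
Integrals without limits are over $[0,s_1]$.

\emph{Step 3: A mean-square bound for the loads.} We show that
\begin{equation}\label{L2}
\int\|e\|^2\le CL .
\end{equation}
Let $\sigma_n^2=\sum_mf_{nm}(q_{nm}-\bar q_n)^2$ and $\sigma^2=\frac1N\sum_n\sigma_n^2$. The function
\[
\Psi(p)-\Psi(f^*)=\frac1N\sum_{n,m}p_{nm}\log(1-d_{nm})+\sum_m\int_{x_m^*}^{\tilde x_m}\log h_m
\]
is bounded. By (\ref{ode}) and (\ref{q}), its derivative equals
\[
\frac1N\sum_{n,m}\frac{f_{nm}}{v_n}(q_{nm}-\bar q_n)(\log q_{nm}-\log\bar q_n)+O(1/N)\ \ge\ c\sigma^2-C/N .
\]
Hence $\int\sigma^2\le CL$.

Next let $r_n=\sum_mp_{nm}(1-d_{nm})h_m(\tilde x_m)-v_n$, which equals $\bar q_n-v_n+O(1/N)$. Since $|\dot p_{nm}|\le C(\sigma_n+1/N)$, we have $\dot r_n=-r_n+O(\sigma_n+\sigma+1/N)$. Therefore
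\[
\tfrac d{ds}r_n^2\le-r_n^2+C(\sigma_n^2+\sigma^2+N^{-2}).
\]
Integrating and averaging gives $\frac1N\sum_n\int r_n^2\le CL$, and hence
\begin{equation}\label{diss}
\frac1N\sum_{n,m}\int f_{nm}(q_{nm}-v_n)^2\le CL .
\end{equation}
For $y\asymp1$ we have $y-1-C(y-1)^2\le\log y\le y-1$. By (\ref{logA}), the upper bound gives $\int\log(q_{nm}/v_n)\le CD$ for every $n,m$. Moreover, $\int(\bar q_n/v_n-1)=\int\dot v_n/v_n=O(1)$. The lower bound and (\ref{diss}) thus give $\frac1N\sum_{n,m}\int f_{nm}\log(q_{nm}/v_n)\ge-CL$. Subtracting, we obtain
\[
\int\frac1N\sum_{n,m}(f_{nm}^*-f_{nm})\log q_{nm}\le CL .
\]
By (\ref{ess}) and (\ref{q}), the integrand is at least $c\|e\|^2-C/N$. This proves (\ref{L2}).

\emph{Step 4: A mean-square bound for each user.}
Let $\bar d_n=\sum_mf_{nm}d_{nm}$. Since $(J+y)e^{-y}\le J+1$ for $J,y\ge0$, the following implication holds for $J\ge1$:
\begin{equation}\label{soft}
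f_{nm}(s)\le e^{J-c\,d_{nm}s}\ \text{ for all }m\quad\Longrightarrow\quad\bar d_n(s)\le CJ/s .
\end{equation}
Put $\varepsilon=\|e\|+1/N$, so that $q_{nm}=1-d_{nm}+O(\varepsilon)$. Compare (\ref{logA}) for channel $m$ and for a channel of zero deficit. This gives the hypothesis of (\ref{soft}) with $J=C(D+\int_0^s\varepsilon)$. Hence
\[
\bar d_n(s)\le C\min\{1,D/s\}+\frac Cs\int_0^s\varepsilon .
\]
Hardy's inequality $\int(\frac1s\int_0^s\varepsilon)^2\le4\int\varepsilon^2$ and (\ref{L2}) give $\int\bar d_n^2\le CL$. Now $|\bar q_n-1|\le\bar d_n+C\varepsilon$, and (\ref{ode}) gives $\frac d{ds}(v_n-1)^2\le-(v_n-1)^2+(\bar q_n-1)^2$. Therefore
\begin{equation}\label{L2v}
\int(v_n-1)^2\le CL\qquad\text{for every }n .
\end{equation}

\emph{Step 5: The accumulated load errors.}
Let $z(s)=\int_0^se$ and $\tau_n(s)=\int_0^s1/v_n\asymp s$. We have
\[
h_m(x_m)/v_n=1/v_n-\beta_me_m+O\big(\|e\|^2+(v_n-1)^2\big).
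\]
By (\ref{q}), (\ref{logA}), (\ref{L2}) and (\ref{L2v}), it follows that for $s\le s_1$,
\[
\log A_{nm}(s)=(1-d_{nm})(\tau_n-\beta_mz_m)+O(L).
\]
By (\ref{L2}), $|\beta_mz_m|\le C\sqrt{sL}\le\tau_n/2+CL$. Since $f_{nm}\le A_{nm}/A_{nm'}$, we obtain
\begin{equation}\label{gibbs}
f_{nm}(s)\le\exp(\beta_{m'}z_{m'}-\beta_mz_m-c\,d_{nm}s+CL)\qquad\text{whenever }d_{nm'}=0 .
\end{equation}

We use Lemma \ref{L:cut} with $\pi_m$ proportional to $1/\beta_m$. Suppose that $\rho(z(s))\ge KL$ for a large constant $K$, and let $\cS$ attain the maximum. By the lemma and (\ref{gibbs}), a user with a zero-deficit channel outside $\cS$ has $f_{nm}\le e^{-L}\le1/N$ for all $m\in\cS$. Every other user puts all its equilibrium weight on $\cS$, so there are at most $Nx^*(\cS)$ such users. Hence $\dot z(\cS)=e(\cS)\le M/N$.

The Lipschitz function $\rho(z(s))$ starts at zero, and thus has derivative at most $C/N$ almost everywhere above the level $KL$. Using $s_1/N\le L$ and then (\ref{gibbs}), we conclude that
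\begin{equation}\label{zb}
\|z(s)\|\le CL,\qquad f_{nm}(s)\le e^{CL-c\,d_{nm}s}\qquad(0\le s\le s_1).
\end{equation}
Taking $s=s_1$ proves (\ref{main2}).

\emph{Step 6: The current load errors.}
We show that $\|e(s_1)\|\le C\eta$. By (\ref{zb}), there is a constant $K_1$ such that
\begin{equation}\label{leak}
f_{nm}(s)\le e^{-2L}\qquad\text{if }d_{nm}>K_1\eta\text{ and }s_1/2\le s\le s_1 .
\end{equation}
Since $s_1=N\cdot(s_1/N)\le e^L$, we have $s_1e^{-2L}\le1/s_1\le\eta$.

We will choose a small constant $r_0$ and a large constant $K$. We may assume that $\eta$ is small in terms of both, since otherwise the claim is trivial. Let $\tilde e=\tilde x-x^*$. This function is continuous and equals $e+O(\zeta)$. By (\ref{L2}), some $s_0\in[s_1/2,3s_1/4]$ satisfies $\rho(\tilde e(s_0))\le C\sqrt\eta\le r_0/2$. On $[s_0,s_1]$ define the barrier
\[
B(s)=\min\{r_0,\ KL/(s-s_0)\}\ \ge K\eta,\qquad B(s_0)=r_0 .
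\]
As $B(s_1)\le4K\eta$, it suffices to prove that $\rho(\tilde e)$ stays below $B$.

Suppose that it first meets $B$ at time $s'$, with $\phi_\cS(\tilde e(s'))=B(s')=r$. Let
\[
I=[\max\{s_0,\,s'-\vartheta KL/r\},\ s'].
\]
If $r<r_0$, then $s'-s_0=KL/r$. It follows in all cases that $\rho(\tilde e)\le B\le r/(1-\vartheta)$ on $I$.

We next find a point of $I$ where $\phi_\cS(\tilde e)\le r/2$. If $s_0\in I$, then $r=r_0$, and $s_0$ is such a point. Otherwise $I$ has length $\vartheta KL/r$. By (\ref{zb}), the average of $\phi_\cS(\tilde e)$ over $I$ is then at most $Cr/(\vartheta K)$, which is at most $r/2$ for large $K$.

Hence $I$ has a final subinterval $I'$ on which $\phi_\cS(\tilde e)$ goes from $(1-\vartheta)r$ to $r$ without falling below $(1-\vartheta)r$. Lemma \ref{L:cut} applies throughout $I'$. It gives $\beta_m\tilde e_m-\beta_{m'}\tilde e_{m'}\ge cr$ for $m\in\cS$ and $m'\notin\cS$. If $d_{nm'}\le K_1\eta$, then (\ref{q}) yields
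\[
q_{nm}-q_{nm'}\le-cr+C(r^2+\eta)\le0
\]
for small $r_0$ and large $K$. All other terms of (\ref{flow}) are bounded by (\ref{leak}). Integrating (\ref{flow}) over $I'$ gives
\[
\vartheta r\le C(s_1e^{-2L}+1/N)\le C\eta ,
\]
where $C$ does not depend on $K$. For large $K$, this contradicts $r\ge K\eta$.

\emph{Step 7: The throughputs.}
By (\ref{soft}) and (\ref{zb}), $\bar d_n(s_1)\le C\eta$. The horizon $s_1$ was arbitrary. Hence, by Step 6 and (\ref{q}), the quantities $\|e\|$, $|q_{nm}/(1-d_{nm})-1|$ and $|\bar q_n-1|$ are $O(D/s+1/N)$ at every $s>0$. Solving $\dot v_n=\bar q_n-v_n$ on $[s/2,s]$ gives the same bound for $|v_n(s)-1|$. Finally,
\[
\sum_{t\le T}R_n(t)=S_n(T+1)-S_n(1)=\tilde S_n(T+1)\big(1+O(1/N)\big)\qquad(T\ge T_1).
\]
For $T\ge T_1^2$ we have $s\ge\frac12\log T$, and (\ref{main1}) follows. \qed

\subsection{Proof of Theorem \ref{T:low}}\label{P:low}
Let $N=2k+1$ and $\theta_1=\theta_2=1/2$, and let the rates be deterministic. Each channel is the \emph{home} of $k$ users. These users have rate $1$ and initial score $10^4$ at home, and rate $1/24$ and initial score $1$ on the other, \emph{away}, channel. The remaining user $0$ has rates $(1,1-\Delta)$, with $0\le\Delta\le1/2$, and initial scores $(1,1)$.

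At equilibrium the $2k$ users stay at home, and their away deficits are at least $1/2$. Moreover, $u_0^*=1/(2Nx_1^*)$ and $k+\frac12\le Nx_1^*\le k+1$, with $Nx_1^*=k+\frac12$ if $\Delta=0$.

Consider any profile, with shortfall $\epsilon$, and let $W$ be the sum of the away probabilities. Since $\sum_nf_{nm}G_{nm}\le1$ and $G_{nm}\ge1/N$,
\[
N(1-\epsilon)\le\sum_n\frac{\bar Q_n}{u_n^*}=\sum_{n,m}(1-d_{nm})Nx_m^*f_{nm}G_{nm}\le N-\frac W6 .
\]
Thus $W\le6N\epsilon$. We also have
\begin{equation}\label{G0}
|(k+1)G_{0m}-1|\le CW/k\qquad\text{if }W\le k/2 .
\end{equation}
Indeed, Jensen's inequality gives $G_{0m}\ge1/(k+1+W)$. In the other direction, let $Y$ count the absent home users of channel $m$. Expanding $Y$ into indicators and using (\ref{inv}) gives
\[
(k+1)G_{0m}-1\le\E\frac Y{k+1-Y}\le\frac W{k-1-W}.
\]
Consequently, either $\epsilon\ge c$, or (\ref{G0}) applies and
\begin{equation}\label{short}
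1-\epsilon\le\frac{\bar Q_0}{u_0^*}\le(1-\Delta f_{02})\frac{Nx_1^*}{k+1}(1+C\epsilon).
\end{equation}
With $\Delta=0$, this proves the first part.

For the second part, take $\Delta=1/\log T$. By (\ref{short}), $\epsilon\ge c\Delta f_{02}$. It thus suffices to show that $f_{02}(T)\ge c$ with probability at least $1/2$.

Let $\tau$ be the first period with $W>k/2$. For $n\ne0$, let $X_n=A_{n,\rm away}/\sqrt{A_{n,\rm home}}$. Then
\[
f_{n,\rm away}\le X_nS_n^{-1/2}\le X_n .
\]
Before $\tau$, (\ref{inv}) gives $Q_{n,\rm away}\le1/(24k)\le Q_{n,\rm home}/4$. Since $(1+y)^{-1/2}\le1-y/4$ on $[0,1]$, the conditional drift of $X_n$ is then at most $X_n(Q_{n,\rm away}-Q_{n,\rm home}/4)/S_n\le0$. The stopped sum $\sum_nX_n$ is therefore a supermartingale with initial value $k/50$. Hence $\Pr\{\tau<\infty\}\le1/25$.

In each period, each user gains at least $1/24$ with conditional probability at least $1/(2N)$. Comparison with a binomial variable gives $\E S_n(t)^{-2}\le C(1+t/N)^{-2}$. Since $f_{n,\rm away}\le X_n^{1/4}S_n^{-1/8}$, H\"older's inequality with exponents $4,4,2$ gives
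\[
\E\big[I_{\{t<\tau\}}f_{n,\rm away}(t)/S_0(t)\big]\le C(1+t/N)^{-9/8}.
\]
Summing over $n$ and $t$ yields $\E\sum_{t<\tau}W(t)/(k^2S_0(t))\le C$.

With probability at least $1/2$, we therefore have all of the following: $\tau=\infty$, this last sum is at most a constant, and the bound of Lemma \ref{L:log} with $\delta'=1/100$ holds for both scores of user $0$. On this event, (\ref{G0}) gives $Q_{01}-Q_{02}\le CW/k^2+2\Delta Q_{02}$. Hence
\[
\log\frac{A_{01}(T)}{A_{02}(T)}\le C+2\Delta\sum_{t<T}\frac{Q_{02}(t)}{S_0(t)}\le C+2\Delta(\log A_{02}(T)+C)\le C,
\]
because $A_{02}(T)\le T$. \qed

\subsection{Proof of Theorem \ref{T:exact}}\label{P:exact}
We take $N$ large. Call channel $m$ \emph{active} for user $n$ if $d_{nm}\le C_1/N$, with $C_1$ from Corollary \ref{C}. Call a user \emph{undecided} if it has more than one active channel. By the corollary, the strategy of every other user converges almost surely to its only active channel.

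\emph{Step 1: Few users are undecided.}
Changing the rates of $J$ users moves $x^*$ by at most $J/N$. To see this, let $x'$ be the new equilibrium state and $\cS=\{m:x_m^*>x_m'\}$. At $x'$, the channels in $\cS$ are strictly better and the others are no better. An unchanged user with positive weight on $\cS$ at $x^*$ therefore has all its weight on $\cS$ at $x'$. Hence $\|x^*-x'\|\le x^*(\cS)-x'(\cS)\le J/N$.

For a set $\mathcal J$ of users, let $x^{\mathcal J}$ be the equilibrium state when their values $w_{nm}$ are replaced by $1$. It is independent of their draws. If $m$ and $m'$ are both active for user $n$, then $\log(w_{nm}/w_{nm'})$ lies within $C/N$ of a function of $x^{\{n\}}$. So user $n$ is undecided with probability $O(1/N)$, and has three or more active channels with probability $O(N^{-2})$.

Fix an integer $J_0$. Except with probability $C/J_0+C/N$, there are $J\le J_0$ undecided users, each with exactly two active channels. We work on this event, and from now on constants may depend on $J_0$. If $J=0$, only the last paragraph of the proof is needed.

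\emph{Step 2: The game among the undecided users.}
Place every other user on its active channel. Let undecided user $j$ choose its active channels $m_j$ and $m_j'$ with probabilities $p_j$ and $1-p_j$, and define
\[
\Delta_j(p)=N(Q_{jm_j}-Q_{jm_j'})/u_j^*,\qquad p\in[0,1]^J .
\]
Let $k$ be the integer vector of loads at $p=0$. Then $\|k-Nx^*\|\le J$. Let $\iota_j\in\mathbb R^M$ have entries $+1$ at $m_j$, $-1$ at $m_j'$, and $0$ elsewhere. Put $H_{jj}=0$ and
\[
\mu_j=N\log\frac{w_{jm_j}\hat g(k_{m_j}+1)}{w_{jm_j'}\hat g(k_{m_j'})},\qquad
H_{ij}=\sum_m\frac{-N\hat g'(k_m)}{\hat g(k_m)}\iota_{im}\iota_{jm}\quad(i\ne j).
\]
At a vertex of the cube, both payoffs of user $j$, divided by $u_j^*$, are $1+O(1/N)$. Their difference thus equals the difference of their logarithms up to $O(N^{-2})$. Expanding $\log\hat g$ by Lemma \ref{L:g}(a) gives
\begin{equation}\label{near}
\Delta(p)=\mu-Hp+O(1/N)
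\end{equation}
at the vertices. The maps $\Delta(p)$ and $\mu-Hp$ are affine in each coordinate, so (\ref{near}) holds in the $C^1$ norm on the cube. The matrix $H$ is symmetric, and $(H,\mu)$ lies in a fixed closed box.

\emph{Step 3: The approximating game is usually regular.}
For a symmetric $H$ with zero diagonal, call $(H,\mu)$ \emph{regular} if all zeros in the cube of the vector field
\[
X_j(p)=p_j(1-p_j)(\mu-Hp)_j
\]
are hyperbolic. This is an open condition. At a zero, let $I=\{j:0<p_j<1\}$. The Jacobian is block triangular. Its diagonal blocks are the scalars $\pm(\mu-Hp)_j$ for $j\notin I$, and
\begin{equation}\label{block}
-\mathrm{diag}\big(p_j(1-p_j)\big)_{j\in I}\,H_{II},
\end{equation}
which has real eigenvalues. If $H_{II}$ is singular, a zero exists in a given face only when $\mu_I$ lies in a proper affine subspace. If $H_{II}$ is nonsingular, $\mu_I$ determines the zero, and each equation $(\mu-Hp)_j=0$ with $j\notin I$ confines $\mu$ to a hyperplane. Hence, for each $H$, almost every $\mu$ is regular.

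Let $\mathcal Z^r$ be the closed $r$-neighborhood of the compact set of irregular pairs in the box. The Lebesgue measure of $\{\mu:(H,\mu)\in\mathcal Z^r\}$ is upper semicontinuous in $H$ and decreases to zero as $r\downarrow0$. By Dini's theorem, its supremum $\chi(r)$ over $H$ tends to zero.

There are $O(N^J)$ choices for the set $\mathcal J$ of undecided users and their channels. Fix one, and condition on the draws of the other users. Since $\|k-Nx^{\mathcal J}\|\le2J$, there are $O(1)$ candidates for $k$. For each candidate, $H$ is fixed and $\mu$ has density at most $(C/N)^J$. By a union bound, $(H,\mu)\in\mathcal Z^r$ with probability $O(\chi(r))$.

Choose first $J_0$ large and then $r$ small. Outside an event of arbitrarily small probability, $(H,\mu)$ then lies in a compact set $\mathcal K$ of regular pairs that does not depend on $N$. It remains to prove the convergence property for such networks when $N$ is large.

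\emph{Step 4: The profile converges.}
By (\ref{ode}) and Corollary \ref{C}, the path $p_j=p_{jm_j}$ almost surely satisfies, in the time $s/N$,
\begin{equation}\label{slow}
p_j'=v_j^{-1}p_j(1-p_j)\Delta_j(p)+o(1),\qquad\limsup|v_j-1|\le C/N .
\end{equation}
Here $o(1)$ tends to zero with time. Fix a regular pair, with field $X$. Suppose that $\Delta$ is within $\xi$ of $\mu-Hp$ in $C^1$, and that eventually $|v_j-1|\le\xi$. We show that the path converges if $\xi$ is small. Finitely many of the resulting neighborhoods cover $\mathcal K$, so by (\ref{near}) this suffices for all large $N$.

The field $X$ has finitely many zeros. Surround them by disjoint balls of a small radius $r_1$. The function $V(p)=\mu^\top p-\frac12p^\top Hp$ satisfies $\nabla V\cdot X>0$ away from the zeros, and eventually $p'=X(p)+O(\xi)$. For all small $\xi$, moving from distance $r_1/2$ to distance $r_1$ from a zero therefore raises $V$ by at least some fixed $3\delta_0>0$. Choose $r_2<r_1/2$ so that $V$ varies by less than $\delta_0$ on each $r_2$-ball. Then choose $\xi$ so that $V$ eventually increases at a rate bounded below outside these balls.

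The path must keep visiting the $r_2$-balls. If it goes from one of them out of the surrounding $r_1$-ball, then the next $r_2$-ball it enters has a center with a larger value of $V$. This can happen only finitely often. Hence the path eventually stays within $r_1$ of one zero $p^0$.

By the implicit function theorem within the face of $p^0$, the field $(p_j(1-p_j)\Delta_j(p))_j$ has a zero $p^1$ near $p^0$ in that face. For $u=p-p^1$, (\ref{slow}) becomes
\[
u'=DX(p^0)u+\varrho,\qquad\|\varrho\|\le C(r_1+\xi)\|u\|+o(1).
\]
The function $u$ is bounded and $DX(p^0)$ is hyperbolic. Apply variation of constants, forward on the stable subspace and backward on the unstable one. This gives $\limsup\|u\|\le C'\limsup\|\varrho\|$, where $C'$ depends only on $DX(p^0)$. For small $r_1$ and $\xi$, it forces $u\to0$. Thus $f(T)$ converges to one of finitely many profiles.

\emph{Step 5: The limit is a strict equilibrium.}
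We use the following case of the theorem of Brandi\`ere and Duflo \cite{BD} on the avoidance of traps; see also Pemantle \cite{Pe}. Let
\[
y(T+1)=y(T)+\frac{F(y(T))+\omega(T+1)}{T+1},
\]
where the $\omega(T)$ are martingale differences with bounded conditional fourth moments. Let $F$ be smooth near a zero $y^*$, and let $\Pi$ be the spectral projection of $DF(y^*)$ for the eigenvalues with positive real part. If $\liminf_T\E[\|\Pi\omega(T+1)\|\mid\text{past}]>0$ on the event $\{y(T)\to y^*\}$, then this event has probability zero.

The process $y(T)=A(T)/T$ has this form, with $F_{nm}(y)=f_{nm}Q_{nm}-y_{nm}$, where $f_{nm}=y_{nm}/Y_n$ and $Y_n=\sum_my_{nm}$. Suppose that some limit $f^\infty$ that is not pure has positive probability. By (\ref{E2}), $y(T)$ then converges to the zero $y^*=(f^\infty_{nm}Q^\infty_{nm})$ of $F$.

The corresponding $p^0$ is not a vertex. As in \cite{KPT}, we use the trace: the block (\ref{block}) is nonsingular, with real eigenvalues and trace zero, so it has a positive eigenvalue. The subspace of vectors supported on the support of $y^*$ is invariant under $F$. On it, the differential equation $\dot y=F(y)$ reads
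\[
\dot p_j=\frac{u_j^*}{NY_j}p_j(1-p_j)\Delta_j(p)\quad(j\in I),\qquad\dot Y_n=\bar Q_n-Y_n .
\]
Its linearization at $y^*$ is block triangular, and $N$ times its first block tends to (\ref{block}) as $\xi\to0$. We may choose $\xi$ in Step 4 so small that this block has an eigenvalue with positive real part. Then $\Pi$ does not annihilate the coordinate vector of some pair $(n,m)$ with $f_{nm}^\infty>0$.

Under $f^\infty$, the increment of $A$ is zero with positive probability, since all channels may be busy. It is a positive multiple of that coordinate vector with positive probability, since user $n$ may win channel $m$ while all other channels are busy. Hence $\E\|\Pi\omega\|>0$ at $f^\infty$. This expectation is continuous in the profile, so the cited theorem gives a contradiction. The limit is therefore almost surely pure.

Finally, $S_n(T)/T\to\bar Q_n^\infty>0$, so (\ref{E1}) gives $\log A_{nm}(T)/\log T\to Q_{nm}^\infty/\bar Q_n^\infty$. This limit is at most $1$, because $A_{nm}\le S_n$. Thus $f^\infty$ is a Nash equilibrium. The ties $w_{nm}g(i)=w_{nm'}g(i')$ with $m\ne m'$ have probability zero under the draw, so the equilibrium is strict. \qed

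\end{document}
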